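# A SQUARE-ROOT LAW FOR CONSTRUCTING VALID POLYHEDRA IN CONVEX-CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Decomposition methods for problems with $k$ nonconvex variables, such as optimization over an efficient set, enclose an implicitly given convex set of $\mathbb R^k$ in a polyhedron that avoids a prescribed set. Each cut costs one convex subproblem. Suppose that both sets lie in the unit ball and that some unknown $N$ cuts suffice with margin $\varepsilon$. We construct such a polyhedron with at most $C_k(N/\varepsilon)^{\sqrt k/4+3/2}$ subproblems, whereas uniform approximation and the deepest-cut rule have exponents close to $k/2$. For fixed $k\ge4$, $\varepsilon=1/N$ and large $N$, every method that knows the convex set only through the subproblems needs at least $N^{\sqrt k/2-1}$ of them in the worst case. In this regime the optimal exponent of $N$ is therefore $\sqrt k/2$ up to a bounded additive term. Only subproblems are counted, not the auxiliary work in $\mathbb R^k$.

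*Key words and phrases.* Optimization over the efficient set, valid polyhedron, outer approximation, decomposition, oracle complexity.

## 1. INTRODUCTION

Let $X\subset\mathbb R^n$ be a polytope, $C$ a matrix of linear criteria to be maximized, and $E(C,X)$ the set of efficient points. For a continuous concave function $f$, consider

$$\max\{f(x):x\in E(C,X)\}.\tag{1.1}$$

In [14] Muu treats (1.1) by convex-concave programs in which only $\operatorname{rank}C$ variables are nonconvex. The relevant sets in the space of these variables have no explicit description, and each piece of information about them costs a program in the original variables. He gives inner and outer procedures for enclosing the projected feasible set in a *valid polyhedron*, one that stays within an admissible region. He then computes bounds by adaptive subdivision. The number of programs solved is not estimated.

Both the enclosure and the proof of a bound are instances of one task, which also underlies outer approximation [11] and Benders decomposition [3]. A convex set $U\subset\mathbb R^k$ is known through subproblems, and we want inequalities valid for $U$ that together exclude a set $Z$. Approximating all of $U$ to accuracy $\varepsilon$ takes $O(\varepsilon^{-(k-1)/2})$ inequalities [8]. Recent estimates for cutting plane methods in d.c. programming are likewise given by packing numbers [17]. A given instance, however, may need only a few cuts, and the purpose of an adaptive method is to profit from this. We ask how many subproblems are needed when $N$ cuts suffice but we do not know which.

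In several related settings little is lost by not knowing them. When the candidate cuts are listed explicitly, the reweighting method of Clarkson [6] and of Brönnimann and Goodrich [4] selects $O(kN\log(kN))$ of them. In [7] the number of subproblems used by the chord algorithm to approximate a convex curve is shown to be within a logarithmic factor of the best possible. In [2] a nearly instance-optimal method is given for certified Lipschitz optimization in fixed dimension.

The answer to our question is different. Let $T(k,N,\varepsilon)$ be the optimal worst-case number of subproblems when $U$ and $Z$ lie in the unit ball and $N$ cuts exclude $Z$ with margin $\varepsilon\le1$. Exact definitions are in Section 2. We prove that

$$T(k,N,\varepsilon)\le C_k\,(N/\varepsilon)^{\frac14\sqrt k+\frac32},\tag{1.2}$$

and that, for fixed $k\ge4$ and all large $N$,

$$N^{\frac12\sqrt k-1}\le T(k,N,1/N)\le N^{\frac12\sqrt k+3}.\tag{1.3}$$

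Thus a short certificate reduces the exponent from about $k/2$ to about $\sqrt k/2$, and no method reduces it further. More generally, if $N=\lfloor\varepsilon^{-m}\rfloor$ with an integer $1\le m\le k/4$ and $\varepsilon\to0$, the optimal exponent of $1/\varepsilon$ is of order $\sqrt{km}$. The upper bounds hold for every set $Z$. The lower bounds hold for randomized methods, and already for bounding a known concave function from below on a polytope given by subproblems.

The closest earlier result is in learning theory. Patel and Vempala [15] learn an intersection of $N$ halfspaces with margin $\varepsilon$ from labelled random examples in time $\exp O(\sqrt{k\log(1/\varepsilon)\log N})$, apart from polynomial factors. This matches known lower bounds for learning up to logarithmic factors in the exponent. Their sampling argument can be adapted to our problem, and we do so in Proposition 3.3(ii). It gives about twice the exponent in (1.3).

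The sharp exponent comes from a new theorem on sets of vectors with pairwise positive inner products. Such sets were studied in [1, 10], where the density bounds need no margin but have exponents linear in the dimension. A square root of the dimension appears in the theorem of Lovett [13] on sign matrices of low rank. Our random perturbation is related to Rothvoss's proof [19] of that theorem and to Eldan's stochastic localization [9].

We first formulate the problem and put (1.1) into this form. Next we prove the theorem on positive inner products and derive the algorithm. Finally we establish the lower bound.

## 2. VALID POLYHEDRA AND CERTIFICATES

We write $\mathbb B^k$ for the closed Euclidean unit ball of $\mathbb R^k$, and $t_+=\max\{t,0\}$. By comparison of volumes, every subset of $\mathbb B^k$ contains a $\rho$-net with at most $(1+2/\rho)^k$ points.

Let $U\subset\mathbb B^k$ be nonempty, compact and convex, and put $h_U(a)=\max_{u\in U}\langle a,u\rangle$. Let $Z\subset\mathbb B^k$ be a known set. The *subproblem* for $a\in\mathbb R^k$ returns some maximizer of $\langle a,\cdot\rangle$ on $U$. It yields the *cut* $\langle a,z\rangle\le h_U(a)$.

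**Definition 2.1.** A polyhedron defined by finitely many cuts is *valid* if it does not meet $Z$. Vectors $a_1,\dots,a_N\in\mathbb B^k$ form an *$(N,\varepsilon)$-certificate* if

$$\max_{1\le i\le N}\big(\langle a_i,z\rangle-h_U(a_i)\big)\ge\varepsilon\qquad\text{for every }z\in Z.$$

A *procedure* is a rule that chooses the next subproblem from $Z,N,\varepsilon$ and the previous answers. We denote by $T(k,N,\varepsilon)$ the least $T$ for which some procedure has the following property: whenever an $(N,\varepsilon)$-certificate exists, the cuts from its first $T$ subproblems define a valid polyhedron, whichever maximizers are returned.

Let us put (1.1) into this form. By Philip's theorem [16] there is a simplex $\Lambda$ of positive weights such that $x\in X$ is efficient if and only if

$$g(\lambda):=\max_{y\in X}\lambda^TCy\le\lambda^TCx\quad\text{for some }\lambda\in\Lambda.$$

Write $C=D^TC'$, where $D$ and $C'$ have $\operatorname{rank}C$ rows. Then $4\lambda^TCx=|D\lambda+C'x|^2-|D\lambda-C'x|^2$. Let $U$ consist of the triples $(w,\sigma,t)$ for which some $(x,\lambda)\in X\times\Lambda$ satisfies

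$$w=D\lambda+C'x,\qquad 4g(\lambda)+|D\lambda-C'x|^2\le\sigma\le\sigma_0,\qquad t_0\le t\le f(x).$$

Here $\sigma_0$ and $t_0$ are fixed so that both intervals are nonempty for all $(x,\lambda)$. The set $U$ is compact and convex, and its subproblems are convex programs. It misses

$$Z=\{(w,\sigma,t):\sigma\le|w|^2,\ t\ge\alpha\}$$

exactly when the value of (1.1) is below $\alpha$. After scaling and intersecting $Z$ with the unit ball, we are in the setting above with $k=\operatorname{rank}C+2$.

*Remark.* In the first phase of [14] the admissible region is also implicit. An inclusion $A\subset B$ between implicit compact convex sets with $0\in\operatorname{int}B$ fits our setting in twice the dimension. Take $U=A\times B^*$, where $B^*$ is the polar of $B$, and $Z=\{(u,v):\langle u,v\rangle>1\}$. If the boundaries touch, as they do in [14], one must enlarge $B$ slightly to have a margin.

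*Example.* The usual rule selects a point of $Z$ not yet excluded and adds its deepest cut. This rule can gain almost nothing from a short certificate. For $k\ge3$ and small $\varepsilon$ let

$$U=\{u:|u|\le1-2\varepsilon,\ u_1\le\tfrac12-\varepsilon\},\qquad Z=\{z:|z|=1,\ z_1=\tfrac12\}.$$

The first coordinate vector is a $(1,\varepsilon)$-certificate. The point of $U$ nearest to $z\in Z$ is $(1-2\varepsilon)z$, so the deepest cut at $z$ excludes only points of $Z$ within distance $2\sqrt\varepsilon$ of $z$. The rule therefore needs at least $c_k\varepsilon^{-(k-2)/2}$ cuts.

## 3. POSITIVE RECTANGLES

In this section $q\ge2$, all measures are finitely supported in $\mathbb B^q$, and $M(x,y)=\langle x,y\rangle$. A product $I\times J$ of finite sets is a *positive rectangle* if $M>0$ on all of it.

The proof of the first lemma begins with a two-sided form of Lewis's change of position [12].

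**Lemma 3.1.** *Let $0<\kappa<\kappa_0:=2/(\sqrt q+1)$. There is $K=K(q,\kappa)$ such that, for all nonnegative measures $\mu',\nu'$ with $A:=\iint|M|\,d\mu'd\nu'>0$, one of the following holds.*

*(a) One can assign unit vectors $\hat x,\hat y\in\mathbb R^q$ to the points $x\in\operatorname{supp}\mu'$ and $y\in\operatorname{supp}\nu'$ so that $\hat M(x,y):=\langle\hat x,\hat y\rangle$ is positive wherever $M$ is, and*

$$\iint|M|\,\hat M\,d\mu'd\nu'\le-\kappa A.$$

*(b) Some positive rectangle $I\times J$ satisfies $A\le K\mu'(I)\nu'(J)$.*

*Proof.* Regard $M$ as a matrix indexed by the two supports. Its zero rows and columns may be given arbitrary unit vectors and discarded. Let $r\le q$ be its rank. Write $M(x,y)=\langle x',y'\rangle$, where the vectors $x'$ and the vectors $y'$ are nonzero and each family spans $\mathbb R^r\subset\mathbb R^q$. The function

$$L\longmapsto\int|Lx'|\,d\mu'+\int|L^{-T}y'|\,d\nu'$$

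attains its minimum over the invertible $r\times r$ matrices, because its two terms are norms of $L$ and of $L^{-1}$. After changing the factorization we may assume that the identity is a minimizer.

Put $\hat x=x'/|x'|$ and $\hat y=y'/|y'|$. Differentiation along $L=e^{tH}$, for all symmetric $H$, gives

$$\int|x'|\,\hat x\hat x^T\,d\mu'=\int|y'|\,\hat y\hat y^T\,d\nu'.$$

Let $\Gamma$ be the common trace of these matrices. Draw $x$ and $y$ independently with the laws $|x'|\mu'/\Gamma$ and $|y'|\nu'/\Gamma$. Then $\mathbf E\hat x\hat x^T=\mathbf E\hat y\hat y^T=:\Sigma$ has trace $1$, the functions $M$ and $\hat M$ have the same sign, and

$$A=\Gamma^2\,\mathbf E|\hat M|,\qquad\iint|M|\hat M\,d\mu'd\nu'=\Gamma^2\,\mathbf E\big(|\hat M|\hat M\big).\tag{3.1}$$

Let $\sigma\ge1/q$ be the largest eigenvalue of $\Sigma$. Both $|\mathbf E\hat x|^2$ and $|\mathbf E\hat y|^2$ are at most $\sigma$, so $|\mathbf E\hat M|\le\sigma$. Moreover

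$$\mathbf E\hat M^2=\operatorname{tr}\Sigma^2\ge\sigma^2+\frac{(1-\sigma)^2}{q-1}=\frac{q\sigma^2+1-2\sigma}{q-1}\ge\frac{(2\sqrt q-2)\sigma}{q-1}=\kappa_0\sigma.$$

Put $\zeta=\mathbf E\hat M_+$ and $\zeta_0=(\kappa_0-\kappa)/(4q)$. Since $|\hat M|\le1$,

$$\mathbf E|\hat M|\le\sigma+2\zeta,\qquad-\mathbf E\big(|\hat M|\hat M\big)\ge\kappa_0\sigma-2\zeta.$$

If $\zeta\le\zeta_0$, then $\kappa_0\sigma-2\zeta\ge\kappa(\sigma+2\zeta)$, and (a) follows from (3.1).

If $\zeta>\zeta_0$, then $\hat M\ge\zeta_0/2$ with probability at least $\zeta_0/2$. Partition the unit sphere of $\mathbb R^q$ into $K_0=K_0(q,\kappa)$ cells of diameter at most $\zeta_0/8$. Some pair of cells carries probability at least $\zeta_0/(2K_0^2)$ of this event. Let $I$ and $J$ be the sets of points whose unit vectors lie in these two cells. Then $\hat M\ge\zeta_0/4$ on $I\times J$, so this rectangle is positive. Using $M\le1$ and $A\le\Gamma^2$ we obtain

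$$\mu'(I)\nu'(J)\ge\iint_{I\times J}M\,d\mu'd\nu'\ge\frac{\zeta_0^2}{8K_0^2}\,\Gamma^2\ge\frac{\zeta_0^2}{8K_0^2}\,A,$$

which is (b). $\square$

**Theorem 3.2.** *Let $\beta>(\sqrt q+5)/4$. There is $c=c(q,\beta)>0$ such that, for all probability measures $\mu,\nu$ with $\Delta:=\iint M_+\,d\mu\,d\nu>0$, some positive rectangle $I\times J$ satisfies*

$$\min\{\mu(I),\nu(J)\}\ge c\,\Delta^\beta.$$

*Proof.* We reweight the two measures so as to maximize a certain ratio, and show that alternative (a) cannot hold at the maximum.

Since $\beta-1>1/(2\kappa_0)$, we can fix $p>1$ and $0<\kappa<\kappa_0$ with

$$\beta-1>\frac p{2\kappa}.\tag{3.2}$$

Put $\alpha=1/\beta$ and $\chi(s)=s-s^p/p$. On $[0,\infty)$ the function $\chi$ is largest at $s=1$, and it is nonnegative on $[0,p^{1/(p-1)}]$. For functions $\varphi,\psi$ with values in $[0,1]$, defined on the supports of $\mu$ and $\nu$ respectively, let

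$$G=\iint\chi(\varphi)\chi(\psi)M_+\,d\mu\,d\nu,\qquad A=\iint\varphi\psi|M|\,d\mu\,d\nu,\qquad R=\int\varphi\,d\mu+\int\psi\,d\nu.$$

Define $Q=G/(A^{1-\alpha}R^\alpha)$ when $A>0$, and $Q=0$ otherwise. Since $G\le A\le R^2$, for $A>0$ we have

$$Q\le(A/R)^\alpha\le A^{\alpha/2}.\tag{3.3}$$

Hence $Q$ is continuous on a finite-dimensional cube. Fix a maximizer $(\varphi,\psi)$, and let $G,A,R,Q$ now denote the values there. Comparison with $\varphi=\psi=1$ gives

$$Q\ge\tfrac12(1-1/p)^2\Delta.\tag{3.4}$$

In particular $G,A,R>0$. Apply Lemma 3.1 to $\mu'=\varphi\mu$ and $\nu'=\psi\nu$.

In case (b) we have $A\le K\min\{\mu(I),\nu(J)\}\,R$. Together with (3.3) and (3.4), this proves the theorem.

Suppose that (a) holds, and assign arbitrary unit vectors to the points where $\varphi$ or $\psi$ vanishes. Let $\omega$ be uniformly distributed on $\{-1,1\}^q$. For small $\tau>0$ put

$$\varphi_\tau(x)=\varphi(x)\,e^{\tau\langle\omega,\hat x\rangle-(1+p)\tau^2/2},\qquad\psi_\tau(y)=\psi(y)\,e^{\tau\langle\omega,\hat y\rangle-(1+p)\tau^2/2}.$$

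We have $\mathbf Ee^{\tau\langle\omega,v\rangle}=1+\tau^2|v|^2/2+o(\tau^2)$ for every vector $v$. Also $i^2-(1+p)i=-p$ both for $i=1$ and for $i=p$. Therefore, for $i,j\in\{1,p\}$,

$$\mathbf E\,\varphi_\tau^i\psi_\tau^j=\varphi^i\psi^j\big(1+\tau^2(ij\hat M-p)\big)+o(\tau^2).\tag{3.5}$$

Similarly $\mathbf E\varphi_\tau=(1-p\tau^2/2)\varphi+o(\tau^2)$, and the same holds for $\psi_\tau$. From (3.5) we get

$$\mathbf E\,\chi(\varphi_\tau)\chi(\psi_\tau)=(1-p\tau^2)\chi(\varphi)\chi(\psi)+\tau^2\hat M\,(\varphi-\varphi^p)(\psi-\psi^p)+o(\tau^2).$$

The term containing $\hat M$ is nonnegative wherever $M>0$.

Let $G_\tau,A_\tau,R_\tau$ be the values at the admissible pair $(\min\{\varphi_\tau,1\},\min\{\psi_\tau,1\})$. For small $\tau$ the numbers $\chi(\varphi_\tau)$ and $\chi(\psi_\tau)$ are nonnegative. Truncation at $1$ can therefore only increase the first functional, and it can only decrease the other two. Using (a) for the second inequality, we find

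$$\begin{aligned}\mathbf EG_\tau/G&\ge1-p\tau^2+o(\tau^2),\\ \mathbf EA_\tau/A&\le1-(p+\kappa)\tau^2+o(\tau^2),\\ \mathbf ER_\tau/R&\le1-p\tau^2/2+o(\tau^2).\end{aligned}$$

On the other hand, maximality and the inequality of arithmetic and geometric means give, for every $\omega$,

$$\frac{G_\tau}G\le\Big(\frac{A_\tau}A\Big)^{1-\alpha}\Big(\frac{R_\tau}R\Big)^\alpha\le(1-\alpha)\frac{A_\tau}A+\alpha\frac{R_\tau}R.$$

Taking expectations and letting $\tau\to0$, we obtain $(1-\alpha)(p+\kappa)+\alpha p/2\le p$. This says that $\beta-1\le p/(2\kappa)$, contrary to (3.2). $\square$

Call a point $b$ *$\theta$-deep* for $\mu$ if every closed halfspace containing $b$ has $\mu$-measure at least $\theta$. For $\theta>0$ such a point lies in the convex hull of the support. Rado's centerpoint theorem [18] states that every probability measure on $\mathbb R^q$ has a $1/(q+1)$-deep point. Applying it to the normalized restriction of $\mu$ to a finite set $I$ of positive measure, we see that

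$$\operatorname{conv}I\ \text{ contains a point that is }\ \frac{\mu(I)}{q+1}\text{-deep for }\mu.\tag{3.6}$$

**Proposition 3.3.** *Let $\gamma,\eta\in(0,1]$, and let $\mu,\nu$ be probability measures with $(\mu\times\nu)\{M\ge\gamma\}\ge\eta$. For each of the following values of $\theta$ there is a point $b$ that is $\theta$-deep for $\mu$ and satisfies $\nu\{y:\langle b,y\rangle>0\}\ge\theta$:*

*(i) $\theta=c(q,\beta)(\eta\gamma)^\beta/(q+1)$, where $\beta>(\sqrt q+5)/4$;*

*(ii) $\theta=\min\big\{\eta^t/(2q+2),\ \tfrac12\eta\,(\gamma/5)^{q/t}\big\}$, where $t$ is a positive integer.*

*Proof.* Since $\Delta\ge\eta\gamma$, part (i) follows from Theorem 3.2 and (3.6).

For (ii) we adapt the argument of [15]. Let $\mathcal N$ be a $\gamma/2$-net in the set of $\eta^t/(2q+2)$-deep points, with $|\mathcal N|\le(5/\gamma)^q$. Draw $y_1,\dots,y_t$ independently from $\nu$, and put

$$I=\{x\in\operatorname{supp}\mu:\langle x,y_i\rangle\ge\gamma\text{ for all }i\}.$$

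Jensen's inequality gives $\mathbf E\mu(I)\ge\eta^t$. Thus $\mu(I)\ge\eta^t/2$ with probability at least $\eta^t/2$. In that event, by (3.6), some $b\in\mathcal N$ has $\langle b,y_i\rangle\ge\gamma/2$ for all $i$. Hence

$$\sum_{b\in\mathcal N}\nu\{y:\langle b,y\rangle>0\}^t\ge\eta^t/2,$$

and the largest term gives the required point. $\square$

## 4. A SOLUTION METHOD BY REWEIGHTING

The method keeps weights on a list of conjectured cuts. The subproblem for a conjectured cut either confirms it or produces a point of $U$ that violates it. We choose the subproblem so that a confirmation excludes much of what remains of $Z$, and a violation disproves conjectures of large total weight. The doubling step is that of [4, 6].

Let $0<\varepsilon\le1$, $\rho=\varepsilon/8$ and $\ell=(k+1)\ln(18/\varepsilon)$. Take a $\rho$-net $Z_0$ in $Z$. A *candidate* is a pair $(a,c)$ with $a$ in a fixed $\rho$-net of $\mathbb B^k$ and $c\in\rho\mathbb Z\cap[-1,1+\rho]$. The nets can be chosen so that there are at most $e^\ell$ candidates and $|Z_0|\le e^\ell$. A candidate *covers* $z$ if $\langle a,z\rangle\ge c+5\rho$.

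We represent a pair $(a,c)$ by $x=\frac12(a,c+\rho)$ and a point $z$ by $y=\frac12(z,-1)$. Candidates and points of $Z_0$ are then represented in $\mathbb B^{k+1}$, and

$$\langle x,y\rangle=\tfrac14\big(\langle a,z\rangle-c-\rho\big).\tag{4.1}$$

This is at least $\rho$ when $(a,c)$ covers $z$. Fix one of the values $\theta$ of Proposition 3.3 for $q=k+1$, $\gamma=\rho$ and $\eta=1/(2N)$.

**ALGORITHM**

*Step 0.* Give every candidate weight $1$ and set $\mathcal L=Z_0$. Throughout, $W$ denotes the current total weight.

*Step 1 (stopping).* If $\mathcal L$ is empty, return the polyhedron defined by the cuts computed so far.

*Step 2 (reweighting).* As long as there is $z\in\mathcal L$ whose covering candidates have total weight less than $W/(2N)$, choose such a $z$ and double the weights of these candidates.

*Step 3 (selecting).* Let $\mu$ be the normalized weight on the candidates and $\nu$ the uniform measure on $\mathcal L$. Take the point $b=\frac12(a,c+\rho)$ given by Proposition 3.3. Solve the subproblem for $a$ to obtain $u\in U$.

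*Step 4 (updating).* Delete from $\mathcal L$ every $z$ with $\langle a,z\rangle>\langle a,u\rangle+\rho$. Give weight $0$ to every candidate $(a',c')$ with $\langle a',u\rangle>c'$. Go to Step 1.

**Theorem 4.1.** *Let $k,N\ge1$ and $0<\varepsilon\le1$. If an $(N,\varepsilon)$-certificate exists, the algorithm returns a valid polyhedron after at most $6N\ell$ doublings and $3\ell/\theta$ subproblems. Consequently:*

*(i) $T(k,N,\varepsilon)\le C_{k,\beta}(N/\varepsilon)^\beta$ for every $\beta>(\sqrt{k+1}+5)/4$. In particular (1.2) holds.*

*(ii) For every positive integer $t$,*

$$T(k,N,\varepsilon)\le3\ell\,\max\big\{(2k+4)(2N)^t,\ 4N(40/\varepsilon)^{(k+1)/t}\big\}.$$

*Proof.* Replace each vector $a_i$ of the certificate by a net vector $a_i'$ within distance $\rho$. Let $c_i'$ be the least multiple of $\rho$ not below $h_U(a_i')$. Since $U,Z\subset\mathbb B^k$, for $z\in Z$ we have

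$$\langle a_i',z\rangle-c_i'\ge\langle a_i,z\rangle-h_U(a_i)-3\rho.$$

Hence every point of $Z$ is covered by one of the candidates $(a_i',c_i')$. No point of $U$ violates them, so their weights $w_i$ are never set to zero. The quantity

$$\Phi=\ln W-\frac1N\sum_{i=1}^N\ln w_i$$

is always nonnegative, is initially at most $\ell$, and does not increase in Step 4.

A doubling multiplies $W$ by at most $1+1/(2N)$ and doubles at least one $w_i$. It therefore lowers $\Phi$ by at least $(\ln2-\frac12)/N>1/(6N)$. This bounds the number of doublings.

When Step 2 ends, the hypothesis of Proposition 3.3 holds, so Step 3 can be performed. Since $b$ lies in the convex hull of the support of $\mu$, we have $|a|\le1$. There are two cases.

If $\langle a,u\rangle\le c$, then by (4.1) Step 4 deletes at least a fraction $\theta$ of $\mathcal L$. This can happen at most $1+\ell/\theta$ times.

If $\langle a,u\rangle>c$, consider the closed halfspace of pairs $(a',c')$ with

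$$\langle a',u\rangle-c'\ge\langle a,u\rangle-c.$$

It contains $(a,c)$, so it has weight at least $\theta W$. Step 4 removes all of this weight, and $\Phi$ falls by at least $\theta$. This can happen at most $\ell/\theta$ times.

Thus the algorithm stops after at most $1+2\ell/\theta\le3\ell/\theta$ subproblems. Every $z'\in Z$ is within distance $\rho$ of a deleted point $z$. For the vector $a$ that deleted $z$ we have $\langle a,z'\rangle\ge\langle a,z\rangle-\rho>h_U(a)$, so the polyhedron is valid.

Statements (i) and (ii) follow by inserting the two values of $\theta$. In (i) we use a slightly smaller exponent in Proposition 3.3 to absorb the factor $\ell$. $\square$

*Remark.* For (i) it is not necessary to know $N$ and $\varepsilon$. Try the pairs $(2^i,2^{-j})$, $i,j\ge0$, in order of increasing $i+j$. Interrupt a run if it exceeds either bound of the theorem or if $W$ becomes zero. Any polyhedron returned is valid, and the extra logarithmic factor is absorbed as before.

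The method also solves an optimization problem whenever $N$ cuts make its relaxation accurate. Here we allow, in addition, the convex program that finds the point of $U$ nearest to a given point.

**Corollary 4.2.** *Suppose that $Z$ meets $U$. Let $F:Z\to[0,1)$ be a known function, let $F^*=\sup_{Z\cap U}F$, and let $N$ and $\varepsilon,\gamma,\delta\in(0,1)$ be given. Assume that there exist $a_1,\dots,a_N\in\mathbb B^k$ such that every $z\in Z$ with*

$$F(z)\ge F^*-\gamma,\qquad\langle a_i,z\rangle<h_U(a_i)+\varepsilon\quad(i=1,\dots,N)$$

*is within distance $\delta$ of $U$. Then a point $z\in Z$ with $F(z)\ge F^*-\gamma$ and $\operatorname{dist}(z,U)\le\delta$ can be found with at most $C_k(N/\varepsilon)^{\sqrt k/4+3/2}\ln(2/\gamma)$ subproblems and nearest-point programs.*

*Proof.* For a level $\alpha$, run the algorithm on $\{z\in Z:F(z)\ge\alpha\}$, with interruption as in the remark. Before each doubling compute $\operatorname{dist}(z,U)$ for the chosen point $z$, and return $z$ if this distance is at most $\delta$.

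If $\alpha\ge F^*-\gamma$, every point that causes a doubling violates one of the $N$ cuts by at least $\varepsilon$. The counting in Theorem 4.1 then applies, so the run returns either a point or a valid polyhedron.

A valid polyhedron shows that $F^*\le\alpha$, and the run at level $0$ cannot return one. Bisection of $[0,1]$ therefore yields levels $\alpha_-<\alpha_+\le\alpha_-+\gamma$ such that $F^*\le\alpha_+$ and the run at $\alpha_-$ returns no polyhedron. Since $\alpha_-\ge F^*-\gamma$, that run returns the required point. $\square$

## 5. OPTIMALITY OF THE EXPONENT

Fix integers $m\ge1$ and $d\ge2$. Constants in this section depend only on $m$ and $d$. We identify $\mathbb R^{md^2}$ with the space of tuples $Y=(Y_1,\dots,Y_m)$ of Hermitian $d\times d$ matrices, with inner product $\langle Y,Y'\rangle=\sum_j\operatorname{tr}Y_jY_j'$. Put $\det Y=\prod_j\det Y_j$. Inverses and positive definiteness are understood blockwise. Define

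$$s(Y)=\sum_{j=1}^m\big(\operatorname{tr}Y_j-\lambda_{\max}(Y_j)\big),\qquad Z=\{Y:|Y|\le1,\ s(Y)\le0\}.$$

The function $s$ is concave, and $U$ misses $Z$ exactly when $\min_Us>0$.

Let $x_1,\dots,x_m$ be independent uniform unit vectors of $\mathbb C^d$, and put

$$\xi=\frac1m(x_1x_1^*,\dots,x_mx_m^*).$$

Then $\xi\in Z$. We use $\xi$ both as a hidden point and as the normal of a hidden cut. Such quadratic lifts are familiar from incidence geometry; see [5].

**Lemma 5.1.** *(i) If $Y\in Z$ and $0<\delta\le1$, then $\mathbf P(\langle\xi,Y\rangle\le2\delta)\ge\delta^m/(d-1)$.*

*(ii) If $Y$ is positive definite and $t>0$, then $\mathbf P(\langle\xi,Y\rangle\le t)\le K_1t^{md}/\det Y$.*

*Proof.* (i) Let $y_j$ be a unit eigenvector of $Y_j$ for its largest eigenvalue. Write

$$x_j=\alpha_jy_j+\sqrt{1-|\alpha_j|^2}\;x_j',$$

where $x_j'$ is a uniform unit vector of $y_j^\perp$, independent of $\alpha_j$. We have $\mathbf P(|\alpha_j|^2\le\delta)=1-(1-\delta)^{d-1}\ge\delta$. Since $Y_j$ has operator norm at most $1$,

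$$x_j^*Y_jx_j\le(x_j')^*Y_jx_j'+2|\alpha_j|^2.$$

Regard $x_j'$ as the first vector of a uniformly random orthonormal basis $e_{j1},\dots,e_{j,d-1}$ of $y_j^\perp$. The $d-1$ numbers $\sum_je_{ji}^*Y_je_{ji}$ have the same distribution, and their sum is $s(Y)\le0$. The first of them is therefore nonpositive with probability at least $1/(d-1)$. Independence gives (i).

(ii) Write $x_j=g_j/|g_j|$ with independent standard complex Gaussian vectors $g_j$. The event that all $|g_j|\le1$ has some probability $c_0>0$ and is independent of $\xi$. Hence

$$c_0\,\mathbf P(\langle\xi,Y\rangle\le t)\le e^m\,\mathbf E\exp\Big(-\frac1t\sum_jg_j^*Y_jg_j\Big)=\frac{e^m}{\prod_j\det(I+Y_j/t)}\le\frac{e^mt^{md}}{\det Y}.\qquad\square$$

For $v>0$ let $\Omega_v$ be the set of positive definite $Y$ with $\sum_j\operatorname{tr}Y_j=1$ and $\det Y\ge v$. It is compact, it lies in the unit ball, and it is convex because $\ln\det$ is concave. For small $v$ the set $\Omega_{2v}$ contains $Y^0=(I,\dots,I)/(md)$ and lies in the relative interior of $\Omega_v$. We may therefore fix a polytope $U_0$ with

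$$\Omega_{2v}\subset U_0\subset\Omega_v.$$

**Lemma 5.2.** *For every $a$ we have $\mathbf P\big(\langle a,\xi\rangle>h_{U_0}(a)\big)\le K_2v$.*

*Proof.* Suppose that this event $\mathcal E$ has positive probability, and let $\bar Y=\mathbf E(\xi\mid\mathcal E)$. Then $\bar Y$ has total trace $1$. It is positive definite, because $x_j$ is orthogonal to a fixed nonzero vector with probability zero. Since $\langle a,\bar Y\rangle>h_{U_0}(a)$, it lies outside $\Omega_{2v}$, so $\det\bar Y<2v$.

Now $\mathbf E(\langle\xi,\bar Y^{-1}\rangle\mid\mathcal E)=md$. By Markov's inequality and Lemma 5.1(ii),

$$\tfrac12\mathbf P(\mathcal E)\le\mathbf P\big(\langle\xi,\bar Y^{-1}\rangle\le2md\big)\le K_1(2md)^{md}\cdot2v.\qquad\square$$

**Theorem 5.3.** *Let $m\ge1$, $d\ge2$ and $k\ge md^2$ be fixed. There is a concave function $s$ on $\mathbb R^k$ for which $Z=\{z\in\mathbb B^k:s(z)\le0\}$ has the following property. Suppose that a randomized method learns about a polytope $U\subset\mathbb B^k$ only through at most $T$ subproblems and nearest-point programs. Suppose that, whichever maximizers are returned, it accepts with probability at least $2/3$ when an $(\lfloor\varepsilon^{-m}\rfloor,\varepsilon)$-certificate exists, and with probability at most $1/3$ when $U$ meets $Z$. Then*

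$$T\ge\varepsilon^{-m(d-1)/2+o(1)}\qquad(\varepsilon\to0).$$

*Proof.* We may assume $k=md^2$. In higher dimension we keep the polytopes in a subspace of this dimension and compose $s$ with the orthogonal projection onto it. For small $\varepsilon$ put

$$\delta=\varepsilon\ln^2(1/\varepsilon),\qquad N=\big\lceil d\,\delta^{-m}\big(k\ln(3/\delta)+5\big)\big\rceil,\qquad v=(N\delta^{md})^{1/2}.$$

Then $N\le\varepsilon^{-m}$, $\delta\ge\varepsilon$, and $v=\varepsilon^{m(d-1)/2+o(1)}$ tends to $0$. With independent copies $\xi_1,\dots,\xi_N$ of $\xi$, define the random polytopes

$$U^-=\{Y\in U_0:\langle\xi_i,Y\rangle\ge4\delta,\ i=1,\dots,N\},\qquad U^+=\operatorname{conv}(U_0\cup\{\xi\}).$$

The polytope $U^+$ always meets $Z$. The polytope $U^-$ contains $Y^0$, because $\langle\xi_i,Y^0\rangle=1/(md)\ge4\delta$.

Take a $\delta$-net in $Z$ with at most $(3/\delta)^k$ points. By Lemma 5.1(i) and the choice of $N$, with probability at least $1-e^{-5}>0.99$ every net point $Y$ has $\langle\xi_i,Y\rangle\le2\delta$ for some $i$. In that event every $Y\in Z$ has $\langle\xi_i,Y\rangle\le3\delta$ for some $i$. Since $h_{U^-}(-\xi_i)\le-4\delta$, the vectors $-\xi_i$ then form an $(N,\delta)$-certificate for $U^-$. Repeating vectors if necessary gives an $(\lfloor\varepsilon^{-m}\rfloor,\varepsilon)$-certificate. So the average acceptance probabilities on $U^-$ and $U^+$ differ by at least $0.99\cdot\frac23-\frac13>0.3$.

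Fix an answer to every possible query about $U_0$. For $U^-$ and $U^+$, return that same answer whenever it is correct. Fix the random choices of the method and run it on $U_0$. Each answer is a point $u\in U_0$ with $\langle a,u\rangle=h_{U_0}(a)$. Here $a$ is the direction of the subproblem, or $a=z-u$ for a nearest-point program at $z$.

This answer remains correct for $U^-$ if $u\in U^-$. By Lemma 5.1(ii), that condition fails with probability at most

$$NK_1(4\delta)^{md}/v=4^{md}K_1v.$$

The answer remains correct for $U^+$ if $\langle a,\xi\rangle\le h_{U_0}(a)$. By Lemma 5.2, that condition fails with probability at most $K_2v$.

Hence the three runs coincide except with probability at most $(4^{md}K_1+K_2)Tv$. Averaging over the random choices of the method shows that this quantity is at least $0.3$, which proves the theorem. $\square$

**Corollary 5.4.** *For fixed $k\ge4$, the bounds (1.3) hold for all large $N$. For fixed integers $k$ and $m$ with $1\le m\le k/4$, as $\varepsilon\to0$,*

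$$\frac m2\Big(\big\lfloor\sqrt{k/m}\big\rfloor-1\Big)-o(1)\ \le\ \frac{\ln T(k,\lfloor\varepsilon^{-m}\rfloor,\varepsilon)}{\ln(1/\varepsilon)}\ \le\ \sqrt{(k+1)m}+m+o(1).\tag{5.1}$$

*Proof.* A procedure using $T$ subproblems gives a method as in Theorem 5.3: accept if its $T$ cuts define a valid polyhedron. Taking $d=\lfloor\sqrt{k/m}\rfloor$ gives the lower bound in (5.1). The upper bound is Theorem 4.1(ii) with $t=\lceil\sqrt{(k+1)/m}\rceil$.

For (1.3) take $m=1$ and $\varepsilon=1/N$. The lower bound follows from the strict inequality $(\lfloor\sqrt k\rfloor-1)/2>\sqrt k/2-1$. The upper bound follows from Theorem 4.1(i), because $(\sqrt{k+1}+5)/2<\sqrt k/2+3$. $\square$

In particular, for $k\ge16$ no procedure stays within a polylogarithmic factor of the size of the shortest certificate with margin $1/N$. Also, any exponent $\beta$ admissible in Theorem 3.2 gives $T(q-1,N,1/N)\le N^{2\beta+o(1)}$. It must therefore satisfy $\beta\ge(\lfloor\sqrt{q-1}\rfloor-1)/4$, so the threshold in that theorem is best possible up to an additive $7/4$.

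Two questions are left open. For $m\ge2$ the leading constants in (5.1), as $k/m\to\infty$, differ by a factor of two. We also do not determine $T(k,N,\varepsilon)$ when the margin is smaller than every power of $1/N$.
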